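# Stable Multi-Step Reasoning Is Universal: One Contractive ReLU Layer Computes All of P

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether multi-step reasoning can be made stable without losing computational power. Li et al. (2026) bound the inference error by an amplification factor built from products of Jacobian spectral norms, and they propose to regularize these norms. The standard simulations of circuits by networks make this factor exponential in the depth. We ask: *Is exponential amplification the price of serial computation?*

We prove that it is not. Every circuit of size $S$ is computed by iterating one layer $y\mapsto \mathrm{ReLU}(Wy+Ux+b)$ with $\|W\|<1$. The width, the number of steps, the amplification factor and the inverse margin are all polynomial in $S$. The answer remains correct for arbitrarily many further steps, under adversarial errors of inverse-polynomial size at every step.

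The proof constructs a polynomial-size linear program for circuit evaluation in which the errors of the gates add up instead of multiplying. The earlier constructions of this kind that we know have quasi-polynomial size. As a consequence, zero-sum games, packing linear programs and large-margin separation are P-complete already at inverse-polynomial accuracy.

## 1 Introduction

A reasoning model answers a prompt $x$ through intermediate states $y^{(1)},\dots,y^{(T)}$, each computed from the earlier ones. An error in one state is passed on to its successors. Li et al. [20] bound this effect by an *error amplification factor*, which sums products of the spectral norms of the step-to-step Jacobians. They find that the factor can grow exponentially in fine-tuned language models, and they design a training method to reduce it.

This raises the question of how much a model gives up when the factor is small. The cleanest way to control it is to keep the spectral norm of the weights below one. Such a constraint appears to conflict with computation. Copying a wire already has spectral norm $\sqrt2$, and restoring a noisy bit requires a slope larger than one. A gate-by-gate simulation of a depth-$D$ circuit can therefore have amplification $2^{\Omega(D)}$. Rescaling the weights only replaces this by a margin of $2^{-\Omega(D)}$.

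Existing theory leaves the question open. Universality theorems for recurrent networks and chain-of-thought [21, 24, 25, 29] do not control the product of spectral norms. The stability results of [20] concern gradient descent on linear and quadratic regression, where the target iteration already contracts. General results about contraction mostly describe its limitations [11, 19, 26].

We show that contraction costs only a polynomial factor, even for the simplest recurrent architecture. One ReLU layer with $\|W\|<1$ computes any given circuit with polynomial width, polynomially many steps and inverse-polynomial margin (Theorem 3.1). Its stability is global and can be read from the weight matrix.

The layer runs projected gradient descent on a linear program, and the main work is to design this program. In the usual relaxation of a circuit, the error of a gate can be the sum of the errors of its two inputs. We track a single quantity instead: the probability that a fingerprint of the computation so far is wrong. This requires a fingerprint of $O(\log S)$ bits whose inverse-polynomial collision probability can be *proved by a linear program of polynomial size*. We construct one from differential equations over a finite field (Lemma 3.4).

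**Summary of contributions.** First, we prove that contractive one-layer reasoning captures polynomial time. Second, we construct a polynomial-size linear program for circuit evaluation with additive error propagation. Finally, we deduce P-completeness of three basic convex problems at inverse-polynomial accuracy.

## 2 Preliminaries

A reasoning process maps a prompt $x\in\{0,1\}^n$ to states
$$y^{(t)}=f_t(x,y^{(1)},\dots,y^{(t-1)})\in\mathbb R^d .$$
Let $\Lambda^{(t)}_i$ be the Euclidean Lipschitz constant of $f_t$ in $y^{(i)}$. This is the supremum of the spectral norm of the corresponding Jacobian. Following [20], define
$$\rho^{(t)}_t=1,\qquad \rho^{(t)}_i=\sum_{k=i}^{t-1}\Lambda^{(t)}_k\rho^{(k)}_i,\qquad \mathrm{Amp}=\sup_t\sum_{i\le t}\rho^{(t)}_i .$$
Errors of norm at most $\varepsilon$ at every step move each state by at most $\mathrm{Amp}\cdot\varepsilon$. Li et al. evaluate the Jacobians along correct prefixes. We take the supremum over all prefixes, so our upper bounds also apply to their factor.

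A *circuit* $C$ of size $S$ has wires $w_1,\dots,w_S$. The first $n$ wires carry $x$. Every later wire is a NAND gate $w_t=1-w_{t'}w_{t''}$ with $t',t''<t$. The output is $C(x)=w_S$.

**Problem statement.** Given $C$, we seek a process with bounded states and a single layer per step, such that a unit linear readout gives the answer with margin $1/\mathrm{poly}(S)$ and $\mathrm{Amp}\le\mathrm{poly}(S)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The indicator of a condition $E$ is $[E]$. All constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. NC denotes polylogarithmic parallel time with polynomial work.

## 3 Theoretical Analysis

We first state the main theorem and a converse. We then describe the linear program behind the theorem.

### 3.1 Universal Computation with Polynomial Error Amplification

**Theorem 3.1.** *For every $S$ there are a dimension $d\le\mathrm{poly}(S)$, a unit vector $v\in\mathbb R^d$ and a symmetric matrix $W$ with $\|W\|\le1-d^{-8}$ such that the following holds. For every circuit $C$ of size at most $S$, there are $U$ and $b$ with $\|U\|,\|b\|\le1$ such that, for every $x\in\{0,1\}^n$, every sequence with $\|\widehat y^{(0)}\|\le1$ and*
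$$\big\|\widehat y^{(t)}-\mathrm{ReLU}(W\widehat y^{(t-1)}+Ux+b)\big\|\le d^{-11}\qquad(t\ge1)$$
*stays in the ball of radius $2$ and satisfies*
$$(2C(x)-1)\,\langle v,\widehat y^{(t)}\rangle\ \ge\ d^{-2}\qquad\text{for all }t\ge d^9 .$$
*The process has $\mathrm{Amp}\le d^8$, whatever the number of steps. The weights can be computed from $C$ in NC, to any inverse-polynomial precision.*

The proof is in Appendix A.4. Such an iteration can be simulated in polynomial time, so uniform families of these layers decide exactly the languages in P.

**Remark 3.2.** The error allowance covers quantizing all weights and states to $O(\log S)$ bits. It also covers replacing ReLU by a softplus of inverse-polynomial temperature, which makes the step twice differentiable, as assumed in [20].

The amplification factor cannot be made much smaller, because a process with a small factor can be run in parallel. The following is a version of the truncation argument of Miller and Hardt [26].

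**Proposition 3.3.** *Suppose that the states of a process have norm at most $2$, and let $\gamma\in(0,1)$. Then all states can be computed to accuracy $\gamma$ in $\lceil\mathrm{Amp}\cdot\ln(2\,\mathrm{Amp}/\gamma)\rceil$ rounds of parallel calls to the steps.*

Hence Theorem 3.1 with a polylogarithmic amplification factor would imply $\mathrm P=\mathrm{NC}$.

### 3.2 A Linear Program with Additive Error Propagation

**Example.** Relax each wire to a number in $[0,1]$, impose the convex hull of each gate, and let $e_t$ be the distance of wire $t$ from its correct value. The constraints give only $e_t\le e_{t'}+e_{t''}$. An error of $2^{-\Omega(D)}$ at the inputs can then flip the output of a circuit of depth $D$.

An actual probability distribution over wire assignments does not behave this way. If the output is wrong, some gate is violated, so the probability of a wrong output is at most the *sum* of the violation probabilities. We want a small linear program that obeys this union bound.

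Pad the circuit with dummy gates so that $S=h^h$, where $h\ge8$ is an integer larger than a suitable absolute constant. This increases the size at most polynomially. Fix a prime $q\in[h^4,2h^4]$ and let $\mathbb F=\mathbb F_q$. A list of $O(h)$ field elements then takes only $\mathrm{poly}(S)$ values.

Call a real function of $z\in\mathbb F^S$ *local* if it depends only on the values of $O(h)$ linear forms in $z$. We write
$$F\preceq G$$
if $G-F$ is a sum of $\mathrm{poly}(S)$ nonnegative local functions. We call this sum a *certificate*. A linear program can enforce such an inequality by keeping one probability table for each term of the certificate.

**Lemma 3.4 (Certified fingerprints).** *There is a multiset $\mathcal H$ of $\mathrm{poly}(S)$ matrices in $\mathbb F^{2h\times S}$ such that $\Phi(z)=\mathbb E_{H\in\mathcal H}[Hz=0]$ satisfies*
$$[z_i\ne0]\cdot\Phi(z)\ \preceq\ S^{-2}\qquad\text{for every coordinate }i .$$

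With $\le$ in place of $\preceq$, a random family would do. The content of the lemma is the certificate. It gives the following program.

**Theorem 3.5.** *There are $d\le\mathrm{poly}(S)$, an affine subspace $\mathcal L\subset\mathbb R^d$ and a vector $o\in\{-1,0,1\}^d$, depending only on $S$, with the following property. Every circuit $C$ of size $S$ has a cost vector $c(x)\in\{0,1\}^d$, each coordinate of which depends on at most one bit of $x$, such that with $\sigma=2C(x)-1$:*

1. *Some $y^\star\in\mathcal L\cap\{0,1\}^d$ has $\langle c(x),y^\star\rangle=0$ and $\langle o,y^\star\rangle=\sigma$.*
2. *Every $y\ge0$ satisfies*
$$\sigma\langle o,y\rangle\ \ge\ \tfrac34-2\langle c(x),y\rangle-d^3\,\mathrm{dist}(y,\mathcal L).\tag{1}$$

The two results are proved in Appendices A.2 and A.3.

**Comparison with prior work.** Linear programming is P-hard [6], as are approximating its optimum [27] and solving packing programs exactly [30]. These reductions do not tolerate inverse-polynomial violations of the constraints.

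Robust programs of quasi-polynomial size follow from work on proof systems. Fortnow and Lund [8] give public-coin proofs for P with a polynomial-time verifier that uses $o(\log^2S)$ space. The prover's strategies in such a system form a robust program of size $S^{o(\log S)}$. Refereed games [7] and no-signaling proofs [16] also give quasi-polynomial programs, and Kalai, Raz and Regev [15] use the latter to prove hardness of approximating linear programs. Our idea of tracking a fingerprint with additive loss comes from these works.

Goldwasser, Kalai and Rothblum [10] reduce the verifier's work space for P to $O(\log S)$. Their verifier evaluates messages of polynomial length at points that the prover must not know in advance. It must therefore reread a message or conceal a coin while reading, and we do not see how to extract a polynomial-size linear program from it. To our knowledge, Theorem 3.5 is the first construction of polynomial size.

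## 4 Proposed Methods

The construction combines two techniques.

**(1) Fingerprinting through differential equations.** We regard the $h^h$ entries of $z$ as the coefficients of a polynomial $P(Y_1,\dots,Y_h)$. We draw a univariate polynomial $g$ of degree less than $2h$, which costs $O(\log S)$ random bits, and form
$$P\big(g,g',\dots,g^{(h-1)}\big).$$
This vanishes only if $g$ solves a differential equation. At a nonsingular point, the equation determines the Taylor coefficients of $g$ one after another. Each coefficient contributes a factor of *exactly* $1/q$ to the collision probability, and an exact identity needs no certificate. We take this substitution and the power-series argument from the list decoding of multiplicity codes [18] and the associated expanders [17].

The resulting polynomial has $h^{O(1)}$ coefficients, which is still too many for a probability table. We shorten it by sampling a low-degree extension [3] at independent points. This second stage is in the spirit of proof composition [2].

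**(2) Reasoning as projected descent.** Let $\Pi$ be the orthogonal projection onto $\mathcal L$. A projected gradient step on a penalized form of the program applies $\Pi$, shrinks slightly, subtracts the cost and clips at zero. This is one ReLU layer. Algorithm 1 summarizes the process, before a final rescaling of the states by $1/d$.

> **Algorithm 1: Contractive reasoning for a circuit**
>
> **Input:** a circuit $C$ and a prompt $x$.
> **Require:** $\mathcal L$, $o$ and $c(x)$ from Theorem 3.5, and $T\ge d^9$.
>
> 1. Set $y^{(0)}=0$.
> 2. For $t=1,\dots,T$, set $y^{(t)}=\mathrm{ReLU}\big((1-d^{-8})\,\Pi(y^{(t-1)})-c(x)\big)$.
> 3. Return $1$ if $\langle o,y^{(T)}\rangle>0$, and $0$ otherwise.

## 5 Applications

**Spectrally normalized networks.** The product of the layer norms divided by the margin governs standard generalization bounds [4] and robustness certificates [1]. This ratio can be made polynomial for every efficient computation.

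**Corollary 5.1.** *Every circuit of size $S$ is computed on $\{0,1\}^n$, with margin $1/\mathrm{poly}(S)$, by a feed-forward ReLU network of size $\mathrm{poly}(S)$ in which every weight matrix has spectral norm at most one.*

**Parallel convex optimization.** Matrix games, packing programs and large-margin separation have parallel algorithms whose time is polylogarithmic in the size and polynomial in the inverse accuracy [13, 22, 23]. The next theorem shows that the dependence on the accuracy cannot also be polylogarithmic unless $\mathrm P=\mathrm{NC}$.

**Theorem 5.2.** *For every constant $\gamma>0$, the following promise problems are P-complete under NC reductions.*

1. *Given an $N\times N$ zero-sum game with entries in $[-1,1]$, decide whether its value is $0$ or at least $N^{-\gamma}$.*
2. *Given $N$ points in the unit ball of $\mathbb R^N$, decide whether their convex hull contains the origin, or some unit vector has inner product at least $N^{-\gamma}$ with all of them.*
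3. *Given $K\in[1,3]^{N\times N}$, decide whether $\max\{\mathbf 1^\top\pi:K\pi\le\mathbf 1,\ \pi\ge0\}$ equals $\frac12$ or is at most $\frac12-N^{-\gamma}$.*

Both proofs are in Appendix A.5.

## 6 Related Work

**Expressiveness of multi-step reasoning.** Recurrent networks simulate Turing machines [29], and polynomially long chains of thought simulate polynomial-time computation [21, 24, 25]. Continuous and looped reasoning [9, 14] feeds a real vector back into the model, which is the setting of Theorem 3.1. We add a global contraction guarantee to the universality of this setting.

**Stable and Lipschitz networks.** Contractive recurrent models can be truncated [26], and predictable dynamics can be evaluated in parallel [11]. Lam [19] argues that contraction erases information in looped transformers. Our layer receives the prompt at every step and stores the answer in its fixed point, as monotone equilibrium networks do [31].

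The choice of norm matters. In the maximum norm, min and max gates are nonexpansive and copying is free, so universality is immediate. In the Euclidean norm, the sorting gates of [1] without copying give comparator circuits, which are conjectured to be weaker than P [5].

**Local relaxations.** Our program is a sparse variant of the Sherali–Adams relaxation [28]. Its tables are indexed by a selected family of subspaces of linear forms, in place of all small sets of variables.

## 7 Conclusion

Exponential error amplification is not a necessary cost of serial computation. One spectrally normalized ReLU layer can carry out any polynomial-time computation and keep the answer indefinitely under small errors. The reason is that circuit evaluation has a polynomial-size linear program in which errors add up. The same program shows that convex optimization at inverse-polynomial accuracy is as hard to parallelize as any problem in P.

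## Appendix A: Complete Proofs

The proofs are arranged as follows.

- **Appendix A.1** develops certificates and fingerprints for short lists of linear forms.
- **Appendix A.2** extends the fingerprints to all $S$ coordinates, proving Lemma 3.4.
- **Appendix A.3** builds the linear program of Theorem 3.5.
- **Appendix A.4** turns the program into the layer of Theorem 3.1.
- **Appendix A.5** proves the converse and the applications.

**Notations.** A *form* is a linear function of $z\in\mathbb F^S$. For a list $V=(V_1,\dots,V_m)$ of forms, put $\mathrm{wt}(V)=\sum_j[V_j\ne0]$. This is a function of $z$. Expectations over field elements and polynomials are uniform, with $z$ held fixed.

### A.1 Certificates for Short Lists

Three rules follow from the definition of $\preceq$.

- A nonnegative local function is $\succeq0$.
- A nonnegative combination of $\mathrm{poly}(S)$ functions that are $\succeq0$ is $\succeq0$.
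- A product of two functions that are $\succeq0$ is $\succeq0$.

The last two rules increase the constants in the definition. In all derivations below they are nested to bounded depth, so the constants remain absolute. In particular, a long chain of inequalities is always combined by a single sum.

**Lemma A.1 (Union bound).** *Let $V$ be a list of $m\le h^{O(1)}$ forms, and let $B$ be a list of $O(h)$ forms in the span of $V$. Then $[B\ne0]\preceq\mathrm{wt}(V)$.*

*Proof.* Write $B=\sum_{j\le m}\lambda_jV_j$ with constant vectors $\lambda_j$. Let $B_j$ be the $j$-th partial sum, with $B_0=0$. Each function $[B_{j-1}\ne0]+[V_j\ne0]-[B_j\ne0]$ is nonnegative and local. Their sum is $\mathrm{wt}(V)-[B\ne0]$. ∎

Let $V$ be a list of at most $h^5$ forms, padded with zeros to length $h^5$. Let $G_V$ be the polynomial in five variables, of degree less than $h$ in each, whose values on $\{0,\dots,h-1\}^5$ are the entries of $V$. For each $r\in\mathbb F^5$, the value $G_V(r)$ is a form in the span of $V$. Define
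$$Z(V)=\mathbb E_{r^1,\dots,r^{2h}\in\mathbb F^5}\big[G_V(r^1)=\dots=G_V(r^{2h})=0\big],\qquad \eta=h^{5-4h}.$$

**Lemma A.2.** *We have $0\preceq Z(V)\preceq1$, and*
$$1-Z(V)\preceq\mathrm{wt}(V),\qquad Z(V)\,\mathrm{wt}(V)\preceq\eta .$$

*Proof.* The function $Z(V)$ is an average of $q^{10h}=\mathrm{poly}(S)$ local indicators, which gives $0\preceq Z(V)\preceq1$. Applying Lemma A.1 to each indicator gives $1-Z(V)\preceq\mathrm{wt}(V)$.

For the last claim, fix an entry $G_V(p)$ of $V$, where $p$ is a grid point. Put
$$I=[G_V(p)\ne0],\qquad \mu=\mathbb E_r[G_V(r)=0],$$
so that $Z(V)=\mu^{2h}$. For $r\in\mathbb F^5$, let $r^{(j)}=(r_1,\dots,r_j,p_{j+1},\dots,p_5)$. Since $r^{(0)}=p$ and $r^{(5)}=r$,
$$I\cdot[G_V(r)=0]\ \le\ \sum_{j=1}^5[G_V(r^{(j-1)})\ne0]\,[G_V(r^{(j)})=0].$$
This inequality involves six forms, so it holds with $\preceq$.

Fix $r_1,\dots,r_{j-1}$ and average the $j$-th term over $r_j$. The result depends only on the restriction of $G_V$ to an axis-parallel line. That restriction has $h$ coefficients, so the result is local. It is at most $h/q$, because a nonzero restriction has fewer than $h$ roots. Averaging over the remaining coordinates gives
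$$I\mu\ \preceq\ 5h/q\ \le\ h^{-2}.$$

For $0\le k<2h$, the function $I\mu^k$ is an average of $q^{5k}$ indicators, each depending on $k+1$ forms. Multiplying the last display by it gives $I\mu^{k+1}\preceq h^{-2}I\mu^k$. Sum these inequalities with weights $h^{-2(2h-1-k)}$ to get
$$I\,Z(V)\preceq h^{-4h}I\preceq h^{-4h}.$$
Summing over the entries of $V$ completes the proof. ∎

### A.2 Proof of Lemma 3.4

**The fingerprint.** Index the coordinates of $z$ by $\{0,\dots,h-1\}^h$, and put
$$P(Y_1,\dots,Y_h)=\sum_iz_i\,Y_1^{i_1}\cdots Y_h^{i_h}.$$
Let $g\in\mathbb F[s]$ be uniform among the polynomials of degree less than $2h$. For a polynomial $R$ in $Y_1,\dots,Y_h$, write
$$R\langle g\rangle=R\big(g,g',\dots,g^{(h-1)}\big)\in\mathbb F[s].$$
If $R$ has degree less than $h$ in each variable, then $R\langle g\rangle$ has degree less than $2h^3\le h^4$.

For fixed $g$, the coefficients of $P\langle g\rangle$ make up a list $V^g$ of $h^4$ forms. Define
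$$\Phi=\mathbb E_g\,Z(V^g).$$
This is an average of $q^{12h}=\mathrm{poly}(S)$ indicators $[Hz=0]$ with $H\in\mathbb F^{2h\times S}$, as required.

**A chain from the fingerprint to one coordinate.** Fix an index $i$. For $0\le j\le h$, let $Q_j(Y_1,\dots,Y_j)$ be the coefficient of $Y_{j+1}^{i_{j+1}}\cdots Y_h^{i_h}$ in $P$. Thus $Q_h=P$ and $Q_0=z_i$. Let $\partial_j$ denote differentiation in $Y_j$.

For $1\le j\le h$ and $0\le e<h$, let $V_{j,e}$ be the list of all coefficients of
$$Q_j\langle g\rangle,\quad(\partial_jQ_j)\langle g\rangle,\quad\dots,\quad(\partial_j^eQ_j)\langle g\rangle .$$
Each list depends on $g$ and has at most $h^5$ forms. Put $V_{0,0}=(z_i)$, and order the lists as
$$V^g=V_{h,0},\ V_{h,1},\ \dots,\ V_{h,h-1},\ V_{h-1,0},\ \dots,\ V_{1,h-1},\ V_{0,0}.$$
We claim that any two consecutive lists $V,V'$ satisfy
$$\mathbb E_g\,Z(V)\,\mathrm{wt}(V')\ \preceq\ 5h^8\eta.\tag{2}$$

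**(1) The case $V=V_{j,h-1}$ and $V'=V_{j-1,0}$.** Since $q>h$, Taylor's formula gives
$$Q_j\big(g,\dots,g^{(j-2)},Y\big)=\sum_{e<h}(\partial_j^eQ_j)\langle g\rangle\,\frac{(Y-g^{(j-1)})^e}{e!}.$$
The coefficient of $Y^{i_j}$ on the left is $Q_{j-1}\langle g\rangle$. The factors $(Y-g^{(j-1)})^e/e!$ do not involve $z$. Hence every form in $V'$ lies in the span of $V$. Lemmas A.1 and A.2 give, for every $g$,
$$Z(V)\,\mathrm{wt}(V')\preceq h^5Z(V)\,\mathrm{wt}(V)\preceq h^5\eta .$$

**(2) The case $V=V_{j,e}$ and $V'=V_{j,e+1}$.** Put
$$R=\partial_j^eQ_j,\qquad A=R\langle g\rangle,\qquad B=(\partial_jR)\langle g\rangle .$$
The coefficients of $A$ belong to $V$, and $V'$ consists of $V$ and the coefficients of $B$. Since $\deg B<h^4\le q$, these coefficients lie in the span of the values of $B$. By Lemma A.1,
$$\mathrm{wt}(V')\ \preceq\ \mathrm{wt}(V)+h^4\sum_{s_0\in\mathbb F}[B(s_0)\ne0].\tag{3}$$

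Fix $s_0$, expand $A=\sum_kA_k(s-s_0)^k$, and put $E=[A_1=\dots=A_h=0]$. Each $A_k$ lies in the span of $V$, so $1-E\preceq\mathrm{wt}(V)$. By Lemma A.2,
$$Z(V)=Z(V)E+Z(V)(1-E)\ \preceq\ E+\eta.\tag{4}$$

The main step is the following identity between functions of $z$:
$$\mathbb E_g\big(E\cdot[B(s_0)\ne0]\big)=q^{-h}\,\mathbb E_g[B(s_0)\ne0].\tag{5}$$
To prove it, fix $z$ and write $g=\sum_{k<2h}\varphi_k(s-s_0)^k$. The $\varphi_k$ are independent and uniform. The coefficient of $(s-s_0)^k$ in $g^{(l)}$ is $\frac{(k+l)!}{k!}\varphi_{k+l}$. Since $R$ involves only $Y_1,\dots,Y_j$, the value $B(s_0)$ depends only on $\varphi_0,\dots,\varphi_{j-1}$.

Now let $1\le k\le h$. The coefficient $A_k$ depends only on $\varphi_0,\dots,\varphi_{k+j-1}$. The last of these enters only through the coefficient of $(s-s_0)^k$ in $g^{(j-1)}$. Adding $\tau(s-s_0)^k$ to the argument $Y_j$ of $R$ changes $A$ by $\tau(s-s_0)^kB$, up to a multiple of $(s-s_0)^{2k}$. As $2k>k$,
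$$A_k=\frac{(k+j-1)!}{k!}\,B(s_0)\,\varphi_{k+j-1}+\big(\text{a function of }\varphi_0,\dots,\varphi_{k+j-2}\big).$$
The factorial ratio is nonzero in $\mathbb F$, because $k+j-1<2h<q$. Suppose that $B(s_0)\ne0$, and reveal $\varphi_j,\dots,\varphi_{j+h-1}$ in order. Each equation $A_k=0$ then holds with conditional probability exactly $1/q$. This proves (5).

The right side of (5) is $\preceq q^{-h}\le\eta$. Multiplying (4) by $[B(s_0)\ne0]$ and averaging over $g$ therefore gives
$$\mathbb E_g\,Z(V)[B(s_0)\ne0]\preceq2\eta .$$
Finally, multiply (3) by $Z(V)$ and average. Using Lemma A.2 and $q\le2h^4$,
$$\mathbb E_g\,Z(V)\,\mathrm{wt}(V')\preceq\eta+2h^4q\eta\le5h^8\eta .$$
This completes the proof of (2).

**Summing along the chain.** For consecutive lists, Lemma A.2 gives
$$Z(V)-Z(V')=Z(V)\big(1-Z(V')\big)-\big(1-Z(V)\big)Z(V')\ \preceq\ Z(V)\,\mathrm{wt}(V').$$
Average over $g$ and sum over the $h^2$ consecutive pairs. By (2),
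$$\Phi\preceq Z(V_{0,0})+5h^{10}\eta .$$
Multiply by $[z_i\ne0]=\mathrm{wt}(V_{0,0})$ and apply Lemma A.2 once more:
$$[z_i\ne0]\,\Phi\ \preceq\ 6h^{10}\eta=6h^{15-4h}\le h^{-2h}=S^{-2}.$$
The last inequality uses $h\ge8$. ∎

### A.3 Proof of Theorem 3.5

**(1) A certified union bound over the gates.** Index $z$ by the wires $1,\dots,S$, and let
$$\Phi_t(z)=\Phi(z_1,\dots,z_t,0,\dots,0).$$
Then $\Phi_0=1$ and $0\preceq\Phi_t\preceq1$. Substituting zeros preserves certificates, so $[z_i\ne0]\Phi_t\preceq S^{-2}$ for $i\le t$.

For a gate, put $\mathrm{new}_t=[z_t\ne0,\ z_{t'}=z_{t''}=0]$. For an input wire, put $\mathrm{new}_t=[z_t\ne0]$.

Fix $H\in\mathcal H$. Its indicators in $\Phi_{t-1}$ and $\Phi_t$ agree when $z_t=0$, and together with $z_t$ they depend on $2h+1$ forms. Averaging over $H$ gives $\Phi_{t-1}-\Phi_t\preceq[z_t\ne0]\Phi_{t-1}$. For a gate, we also have the local inequality
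$$[z_t\ne0]\le\mathrm{new}_t+[z_{t'}\ne0]+[z_{t''}\ne0].$$
Since $t',t''\le t-1$, we obtain for every wire
$$\Phi_{t-1}-\Phi_t\ \preceq\ \mathrm{new}_t+2S^{-2}.\tag{6}$$
At the output,
$$[z_S\ne0]=[z_S\ne0](1-\Phi_S)+[z_S\ne0]\Phi_S\ \preceq\ 1-\Phi_S+S^{-2}.\tag{7}$$
Summing (6) over $t$ and adding (7) gives
$$[z_S\ne0]\ \preceq\ \sum_{t\le S}\mathrm{new}_t+\tfrac18 .\tag{8}$$

**(2) The program.** Collect the lists of forms used by the terms of the certificates of (6) and (7), over all possible choices of $t,t',t''$. Add one separate list $(z_t)$ for each wire, and one separate list $(z_t,z_{t'},z_{t''})$ for each triple. Replace each list by $\kappa$ linearly independent forms whose span contains it, for a common $\kappa=O(h)$. Call the resulting lists *views*. They depend only on $S$, and their number $M$ is $\mathrm{poly}(S)$.

We now evaluate the forms on a wire assignment $w\in\mathbb F^S$. For each view $V$, the program has a table $y_V:\mathbb F^\kappa\to\mathbb R$, intended as the distribution of $V(w)$. Thus $d=Mq^\kappa$, and $d\ge S\ge8^8$. The subspace $\mathcal L$ is defined by two kinds of equations.

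- **Normalization.** Every table sums to one.
- **Consistency.** If a nonzero form $\ell$ lies in the spans of two views, then their tables give the same mass to the event $\ell=\beta$, for every $\beta\in\mathbb F$.

Let $\omega=e^{2\pi\sqrt{-1}/q}$. For $\ell$ in the span of $V$, write $\ell(a)$ for the value of $\ell$ when $V=a$, and put
$$\widehat y_V(\ell)=\sum_ay_V(a)\,\omega^{\ell(a)}.$$
The equations say exactly that $\widehat y_V(0)=1$ and that $\widehat y_V(\ell)$ does not depend on $V$.

Distinct characters of $\mathbb F^S$ are linearly independent. So each $y\in\mathcal L$ defines a linear functional $\widetilde{\mathbb E}$ on sums of functions of single views, by $\widetilde{\mathbb E}\,\omega^{\ell(w)}=\widehat y_V(\ell)$. By Fourier inversion,
$$\widetilde{\mathbb E}\,F(V(w))=\sum_ay_V(a)F(a).$$
If $y\ge0$, this is nonnegative whenever $F$ is.

Let $\mathrm{viol}_t(w)$ be $[w_t\ne1-w_{t'}w_{t''}]$ for a gate and $[w_t\ne x_t]$ for an input. Using the separately added views, define $c(x)$ and $o$ so that on $\mathcal L$,
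$$\langle c(x),y\rangle=\sum_t\widetilde{\mathbb E}\,\mathrm{viol}_t,\qquad\langle o,y\rangle=\widetilde{\mathbb E}\big([w_S=1]-[w_S=0]\big).$$
That is, $c(x)$ lists the values of $\mathrm{viol}_t$ on the table reserved for it, and $o$ lists the values of $[w_S=1]-[w_S=0]$ on the table of wire $S$. All other entries are zero. These vectors have the stated form.

Let $w^\star$ be the correct wire assignment. The point masses at $V(w^\star)$ give the vector $y^\star$ of part 1.

**(3) Feasible points.** Let $y\in\mathcal L$ with $y\ge0$, and substitute $z=w-w^\star$ in (8). Translation does not change the forms on which a function depends. Hence every term of the certificate is a nonnegative function of one view of $w$, and $\widetilde{\mathbb E}$ preserves (8).

Moreover, $\mathrm{new}_t(w-w^\star)\le\mathrm{viol}_t(w)$, and both sides are functions of the same view. Therefore
$$\widetilde{\mathbb E}[w_S\ne C(x)]\le\langle c(x),y\rangle+\tfrac18,$$
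and so
$$\sigma\langle o,y\rangle\ \ge\ 1-2\,\widetilde{\mathbb E}[w_S\ne C(x)]\ \ge\ \tfrac34-2\langle c(x),y\rangle.\tag{9}$$

**(4) Infeasible points.** Let $y\ge0$ and $\Delta=\mathrm{dist}(y,\mathcal L)$. The projection $y'=\Pi(y)$ has entries at least $-\Delta$. Let $u\in\mathcal L$ consist of the uniform tables, whose entries are at least $1/d$. Then
$$y''=\frac{y'+d\Delta\,u}{1+d\Delta}$$
is nonnegative and lies in $\mathcal L$.

Both $y''$ and $u$ have norm at most $\sqrt d$, and $y'-y''=d\Delta(y''-u)$. Hence
$$\|y-y''\|\le(1+2d^{3/2})\Delta\le d^2\Delta .$$
Apply (9) to $y''$. Since $\|o\|+2\|c(x)\|\le3\sqrt d\le d$, we obtain (1). ∎

**Explicitness.** Each term of the certificates is specified by $O(h)$ field elements and a bounded number of indices. Given these, the coefficient of any $z_i$ in any of its forms is found by arithmetic on polynomials with $h^{O(1)}$ coefficients, which takes polylogarithmic time. Choosing a basis for a view takes $O(h)$ parallel elimination steps. Each span has $\mathrm{poly}(S)$ elements, and these can be enumerated and compared in parallel. So the program is computable in NC.

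By Parseval's identity, $\Pi$ replaces $\widehat y_V(0)$ by $1$, and replaces every other $\widehat y_V(\ell)$ by its average over the views whose span contains $\ell$. Thus $\Pi$ is also computable in NC to any inverse-polynomial precision.

If every defining equation of $\mathcal L$ holds up to an error $\xi$, then $\Pi$ moves each Fourier coefficient by at most $q\xi$. It therefore moves each entry by at most $q\xi$, and
$$\mathrm{dist}(y,\mathcal L)\le q\sqrt d\,\xi.\tag{10}$$

### A.4 Proof of Theorem 3.1

Put $\theta=d^{-8}$. Let $y^\circ$ minimize the strongly convex function
$$F(y)=\langle c(x),y\rangle+\frac{1-\theta}2\,\mathrm{dist}(y,\mathcal L)^2+\frac\theta2\|y\|^2$$
over $y\ge0$. All three terms are nonnegative there, and $F(y^\circ)\le F(y^\star)\le\theta d/2$. Hence
$$\langle c(x),y^\circ\rangle\le\tfrac12d^{-7},\qquad\mathrm{dist}(y^\circ,\mathcal L)\le\sqrt2\,d^{-7/2},\qquad\|y^\circ\|\le\sqrt d .$$
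By (1),
$$\sigma\langle o,y^\circ\rangle\ge\tfrac34-d^{-7}-\sqrt2\,d^{-1/2}\ge\tfrac12 .$$

The gradient is $\nabla F(y)=y-(1-\theta)\Pi(y)+c(x)$. Projection onto the nonnegative orthant is ReLU, so the optimality condition reads
$$y^\circ=\mathrm{ReLU}\big(y^\circ-\nabla F(y^\circ)\big)=\mathrm{ReLU}\big((1-\theta)\Pi(y^\circ)-c(x)\big).$$

Write $\Pi(y)=\Pi_0y+\Pi(0)$, where $\Pi_0$ is a linear orthogonal projector. Note that $\|\Pi(0)\|\le\|y^\star\|\le\sqrt d$. Write $c(x)=c_0+C_1x$, where each row of $C_1$ has at most one nonzero entry, equal to $\pm1$. Define
$$W=(1-\theta)\Pi_0,\qquad U=-\frac{C_1}d,\qquad b=\frac{(1-\theta)\Pi(0)-c_0}d,\qquad v=\frac o{\|o\|}.$$
Then $W$ and $v$ depend only on $S$. We have $\|W\|\le1-\theta$ and $\|U\|,\|b\|\le2d^{-1/2}\le1$.

By positive homogeneity, $\bar y=y^\circ/d$ is a fixed point of the layer. It satisfies
$$\|\bar y\|\le d^{-1/2},\qquad\sigma\langle v,\bar y\rangle\ge\tfrac12d^{-3/2}\ge2d^{-2}.$$

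The layer is $(1-\theta)$-Lipschitz in $y$, so $\mathrm{Amp}\le1/\theta=d^8$. For any sequence as in the theorem, induction gives
$$\|\widehat y^{(t)}-\bar y\|\le(1-\theta)^t(1+d^{-1/2})+d^{-11}/\theta .$$
Thus $\|\widehat y^{(t)}\|\le2$ for all $t$. For $t\ge d^9$, the right side is at most $2e^{-d}+d^{-3}\le d^{-2}$, and so $\sigma\langle v,\widehat y^{(t)}\rangle\ge d^{-2}$. The NC claim follows from the end of Appendix A.3. ∎

### A.5 Proofs of the Remaining Results

**Proof of Proposition 3.3.** Start with all estimates equal to zero. In each round, recompute every state from the estimates of the previous round. Let $e_k$ be the vector of error norms after $k$ rounds, and let $\Lambda$ be the strictly lower triangular matrix with entries $\Lambda^{(t)}_i$. Entrywise, $e_0\le2\cdot\mathbf 1$ and $e_{k+1}\le\Lambda e_k$.

The vector with entries $a_t=\sum_{i\le t}\rho^{(t)}_i$ satisfies $a=\mathbf 1+\Lambda a$ and $\mathbf 1\le a\le\mathrm{Amp}\cdot\mathbf 1$. Hence $\Lambda a\le(1-1/\mathrm{Amp})\,a$, and
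$$e_k\le2\Lambda^ka\le2\,\mathrm{Amp}\cdot e^{-k/\mathrm{Amp}}\,\mathbf 1 .$$
This is at most $\gamma$ after the stated number of rounds. ∎

**Proof of Corollary 5.1.** Let $T=d^9$. Starting from $(x,0)$, stack $T$ copies of the layer
$$(x,y)\mapsto\mathrm{ReLU}\big(x,\ Wy+(Ux+b)/T\big).$$
The first block passes through unchanged, because $x\ge0$. The second block follows the run of Theorem 3.1 divided by $T$. Each weight matrix has norm at most $1+1/T$.

Divide each matrix by $1+1/T$, and divide the bias of layer $t$ by $(1+1/T)^t$. This divides the output by at most $e$. The readout $v$ then has margin at least $d^{-11}/e$. ∎

**Proof of Theorem 5.2.** All three problems are solved by linear programming, so they lie in P. We reduce from the evaluation of NAND circuits, which is P-complete [12].

Consider the following affine functions of $y$:

- the cost $\langle c(x),y\rangle$;
- the function $\langle o,y\rangle-1$;
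- the residuals of all equations defining $\mathcal L$.

Substitute $y=M\pi$, where $\pi$ is a probability vector in $\mathbb R^d$. On probability vectors, these functions equal the coordinates of $\Gamma\pi$, for an integer matrix $\Gamma$ with $\mathrm{poly}(S)$ rows and entries of magnitude at most $M+1$. This matrix is computable in NC.

If $C(x)=1$, then $\pi=y^\star/M$ gives $\Gamma\pi=0$. If $C(x)=0$, take any $\pi$ and put $\xi=\|\Gamma\pi\|_\infty$. By (1) and (10),
$$-1+\xi\ \ge\ -\langle o,y\rangle\ \ge\ \tfrac34-2\xi-qd^{7/2}\xi .$$
Since $q\le d$, this forces $\xi\ge d^{-5}$.

For part 1, stack $\Gamma$ and $-\Gamma$ and divide by $M+1$. Let the column player minimize. The value $\nu$ of this game is $0$ if $C(x)=1$, and at least $d^{-6}$ otherwise.

For part 2, scale the columns of $\Gamma$ into the unit ball by a common polynomial factor. Their convex hull contains the origin if $C(x)=1$. Otherwise it has distance at least $1/\mathrm{poly}(S)$ from the origin, and the direction of its nearest point gives the required unit vector.

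For part 3, add $2$ to every entry of the game matrix. The resulting packing program has optimum $1/(2+\nu)$.

Finally, pad each instance to a size $N=\mathrm{poly}(S)$ for which its gap is at least $N^{-\gamma}$. In parts 1 and 3, duplicate rows and columns. In part 2, duplicate points and add zero coordinates. ∎

## Appendix B: Discussions

Theorem 3.1 shows that a spectral norm constraint excludes no efficient computation. It does not show that gradient training finds the weights. The polynomials in the construction also have large degree, and we have not tried to reduce it.

The tolerated error is inverse-polynomial. Some restriction of this kind is needed for nonexpansive steps. If the states have norm at most $2$ and errors of size $\varepsilon$ are tolerated, then the errors may shrink every state by the factor $1-\varepsilon/2$. The shrunken process has $\mathrm{Amp}\le2/\varepsilon$, so Proposition 3.3 applies to it. Finding the smallest amplification factor that one ReLU layer can achieve for circuits of a given depth remains open.
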